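# Lower and Upper Bounds on Multi-Kernel Learning over Families of Finite Pseudo-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classifiers whose kernel is a convex combination of $k\le\infty$ members of a family of pseudo-dimension $d$. The $n$ samples come from a pool of Markov chains with average mixing time $\bar\tau$. With $s$ the inverse squared margin, the worst-case estimation error has order $\sqrt{\bar\tau\Gamma/n}$, where
$$\Gamma=s+dk\log\big(1+s^{1-1/d}/k\big).$$
Our lower and upper bounds match up to absolute constants, except in one window around $s=d^d$, where they match up to $O(\log\log d)$. For the convex hull, the known complexity $ds$ is therefore optimal down to margins exponentially small in $d$. It then decreases, and for $s\ge d^{2d}$ the whole hull costs as little as one fixed kernel. To our knowledge, this is new even for i.i.d. data.

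## 1 Introduction

In multiple kernel learning (MKL), the same data are used to select a combination of base kernels and to fit a large-margin classifier. The base kernels often form an infinite family, whose size is measured by its pseudo-dimension $d$. Margin bounds for i.i.d. data have the form $\sqrt{D/n}$. For a fixed kernel, $D$ is of the order of the inverse squared margin $s$. We ask how much $D$ must grow when $k$ kernels are selected and combined.

Srebro and Ben-David [19] showed that selecting one kernel gives $D=\tilde O(d+s)$. Ying and Campbell [21] obtained $D=O(ds\log n)$ through Rademacher chaos, and Lei and Ding [15] refined their entropy integral. The chaos method covers all $k$ at once, but cannot distinguish between values of $k$, because Rademacher complexity is unchanged by taking convex hulls. For $m$ base kernels, Cortes et al. [4] proved $D=O(s\log m)$, and sparse combinations were treated in [11, 17]. For votes over a class of VC dimension $d$, Alon et al. [1] bounded the number of points shattered with a margin by $O_d(s^{d/(d+1)})$; see also da Cunha et al. [5]. That bound does not apply here, since even one kernel can generate a class of infinite pseudo-dimension.

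Truong [20] introduced MKL with mixed datasets, which are drawn from a pool of Markov chains. That paper states a bound with complexity $ds\log n$ and remarks that the additive and sparse bounds rely on arguments specific to i.i.d. samples. In this work, we determine how far the complexity term can be improved, for every $k$ and for mixed datasets. There are two main ingredients. A coarse-to-fine perceptron gives the entropy of a union of kernel balls with the right leading exponent. Random partition kernels show that this exponent is attained. Our lower bound also shows that the mixing time must multiply the complexity, so the additive form stated in [20] cannot hold.

## 2 Preliminaries

### 2.1 Problem settings

Let $\mathcal K$ be a family of kernels on a Borel set $\mathcal X$ in a Euclidean space, with $K(x,x)\le\kappa^2$. For a kernel with feature map $\Phi_K$, put
$$\mathcal H_K=\{x\mapsto\langle \mathbf w,\Phi_K(x)\rangle:\|\mathbf w\|\le B\},\qquad \mathcal H_{\mathcal K}=\bigcup_{K\in\mathcal K}\mathcal H_K .$$
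Let $\mathcal F_k$ be the union of $\mathcal H_K$ over all convex combinations $K$ of at most $k$ members of $\mathcal K$. For $k=\infty$, any finite number is allowed.

The kernel $\sum_a\eta_aK_a$ has feature map $(\sqrt{\eta_a}\,\Phi_{K_a})_a$. By Cauchy–Schwarz, each $f\in\mathcal F_k$ is thus a convex combination of at most $k$ members of $\mathcal H_{\mathcal K}$. The converse follows by taking $\mathbf w=(\sqrt{\eta_a}\,\mathbf w_a)_a$.

The data come from a finite pool $\mathcal P$ of independent Markov chains on $\mathcal X\times\{\pm1\}$. As in the proofs of [20], chain $P$ supplies $n_P=\mu_Pn$ consecutive samples. It has stationary law $\pi_P$, and $t_P\ge1$ is an integer with
$$\sup_z d_{\rm TV}\big(P^{t_P}(z,\cdot),\pi_P\big)\le 1/4 .$$
Set $\pi=\sum_P\mu_P\pi_P$ and $\bar\tau=\sum_P\mu_Pt_P$. For a margin $0<\delta\le B\kappa$, define
$$R(f)=\pi\{yf(x)\le0\},\qquad R_\delta(f)=\pi\{yf(x)<\delta\},$$
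$$\hat R_\delta(f)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_if(X_i)<\delta\},\qquad \mathcal E_\delta(f)=R(f)-\hat R_\delta(f).$$
All kernels and suprema are assumed measurable.

### 2.2 Mathematical Backgrounds

The pseudo-dimension $d_{\mathcal K}$ is the largest $N$ for which there are pairs $(x_i,x_i')$ and thresholds $\theta_i$, $i\in[N]$, such that $(\mathbf 1\{K(x_i,x_i')>\theta_i\})_i$ takes all $2^N$ values as $K$ ranges over $\mathcal K$.

We use five standard facts. Throughout, $\varepsilon$ is a vector of independent uniform signs.

**(F1)** (Haussler [10].) Suppose $d_{\mathcal K}\le d$, $d\ge1$, $|K|\le1$ and $0<\eta\le1$. For any measure of mass at most one on $\mathcal X^2$, a subset of $\mathcal K$ with pairwise $L_1$ distances above $\eta$ has size at most $e(d+1)(4e/\eta)^d\le(60/\eta)^d$.

**(F2)** (Contraction [14].) If $T\subset\mathbb R^N$ is bounded and the $\phi_i$ are $L$-Lipschitz, then $\mathbb E\sup_{u\in T}\sum_i\varepsilon_i\phi_i(u_i)\le L\,\mathbb E\sup_{u\in T}\langle\varepsilon,u\rangle$.

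**(F3)** (Bounded differences; see [12].) If $T_1,\dots,T_M\subset\prod_i[-w_i,w_i]$ and $\sum_iw_i^2=1$, then
$$\mathbb E\sup_{u\in\bigcup_aT_a}\langle\varepsilon,u\rangle\le\max_a\mathbb E\sup_{u\in T_a}\langle\varepsilon,u\rangle+\sqrt{2\log M}.$$

**(F4)** (Hanson–Wright [9] and a union bound.) For symmetric matrices $A_1,\dots,A_M$,
$$\mathbb E\max_a|\varepsilon^TA_a\varepsilon-\operatorname{tr}A_a|\le C\Big(\max_a\|A_a\|_F\sqrt{\log 2M}+\max_a\|A_a\|_{\rm op}\log 2M\Big).$$

**(F5)** (Spencer [18], with the rounding of [16].) There is an absolute $C_S$ such that, for all $U\in[-1,1]^{r\times m}$ and $u\in[-1,1]^m$, some $z\in\{\pm1\}^m$ satisfies $\|U(z-u)\|_\infty\le C_S\sqrt r$.

### 2.3 Notations

The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. For an integer $d\ge1$, put
$$s=(B\kappa/\delta)^2,\qquad \beta=s^{1/d},\qquad s_*=s/\beta,\qquad \Gamma=s+dk\log(1+s_*/k).$$
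The quantity $\Gamma$ increases with $k$. For $k=\infty$ it is defined as the limit $s+ds_*$. Let
$$\Gamma^+=\begin{cases}\Gamma+s(\log\log 16d)^2,& d^{d/2}<s<d^{2d}\text{ and }k>s/d^2,\\ \Gamma,&\text{otherwise.}\end{cases}$$
By rescaling, we assume from now on that $B=\kappa=1$, so $\delta=s^{-1/2}$.

A class $\mathcal G$ of $[0,1]$-valued functions *has complexity at most $D$* if, for all finite sequences of points $z_i$ and weights $w_i\ge0$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_i\varepsilon_iw_ig(z_i)\le\Big(D\sum_iw_i^2\Big)^{1/2}.\tag{1}$$

## 3 Main Results

We begin with two lemmas that reduce mixed datasets to condition (1). Both are proved in Appendix A.

**Lemma 1.** *Let $F$ be a function of the dataset that changes by at most $1/n$ when one sample is changed. Then, for $u\ge0$,*
$$\mathbb P(F-\mathbb EF\ge u)\le\exp\big(-nu^2/(25\bar\tau)\big).$$
*Changing the initial laws of the chains changes $\mathbb EF$ by at most $4\sum_Pt_P/n$.*

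**Lemma 2.** *If the chains are stationary and $\mathcal G$ has complexity at most $D$, then*
$$\mathbb E\sup_{g\in\mathcal G}\Big(\pi g-\frac1n\sum_{i=1}^ng(X_i,Y_i)\Big)\le C\sqrt{\bar\tau D/n}.$$

Next, we bound the entropy of $\mathcal H_{\mathcal K}$ at radius $\sqrt\rho$. Approximating Gram matrices to accuracy $\rho$ in Frobenius norm costs $(C/\rho)^{2d}$ by (F1). The following result halves this exponent, which is what produces the power $s^{1-1/d}$. Deriving covering numbers from mistake bounds is an idea of Zhang [22]. Here the kernel is also unknown, and the order of the step sizes keeps its errors under control.

**Proposition 3.** *There is an absolute $C_1\ge1$ with the following property. Let $d_{\mathcal K}\le d$, let $\sigma$ be a probability measure on $\mathcal X$, and let $0<\rho\le1$. Every subset of $\mathcal H_{\mathcal K}$ with pairwise $L_2(\sigma)$ distances above $\sqrt\rho$ has size at most*
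$$(C_1/\rho)^d\,e^{C_1/\rho}.$$

*Proof.* It suffices to treat a finite such subset $S$. For each $f\in S$, fix $K\in\mathcal K$ with $f\in\mathcal H_K$. Choose $\eta=4^{-q}$ with $180\eta\le\rho<720\eta$. Put $b_j=2^j\sqrt\eta$ for $j\in[q]$, so that $b_q=1$.

*Encoding.* Draw one i.i.d. sequence from $\sigma$, shared by all $f$. Start with the residual $h=f$ and run stages $j=q,q-1,\dots,1$. In stage $j$, while $\sigma(|h|\ge b_j)>8^{-j}$, advance to the next unread point $v$ with $|h(v)|\ge b_j$ and update
$$h\leftarrow h-b_j\operatorname{sgn}(h(v))\,K(v,\cdot).$$
The squared RKHS norm of $h$ drops by $2b_j|h(v)|-b_j^2K(v,v)\ge b_j^2$. Hence the signed steps $c_a$ of all updates satisfy
$$\sum_ac_a^2\le1.\tag{2}$$
In particular, stage $j$ has at most $4^{-j}/\eta$ updates.

Record each update by a flag bit, a sign bit, and a prefix code of length at most $1+2\log_2T$ for its waiting time $T$. Record the end of each stage by one flag bit. Given the past, a waiting time in stage $j$ is geometric with mean below $8^j$. By Jensen's inequality, the expected length of the transcript is at most
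$$q+\sum_{j\ge1}(3+6j)4^{-j}/\eta\le5/\eta .$$
We can therefore fix the sequence so that at least half of $S$ has transcripts of length at most $10/\eta$. The transcripts are prefix-free, so at most $2^{10/\eta}$ are this short.

*Functions with the same transcript.* A transcript determines the points $v_a$ and the steps $c_a$. Let $(f,K)$ and $(f',K')$ share a transcript, and put
$$\Delta_a=\|K(v_a,\cdot)-K'(v_a,\cdot)\|_{L_1(\sigma)}.$$
After stage $j$, the residual of $f$ is $f-\sum_{|c_a|\ge b_j}c_aK(v_a,\cdot)$. Its modulus is below $b_j$ outside a set of measure at most $8^{-j}$. The same holds for $f'$. By Markov's inequality,
$$\sigma(|f-f'|>3b_j)\le2\cdot8^{-j}+\frac1{b_j}\sum_{|c_a|\ge b_j}|c_a|\Delta_a .$$
Since $|f-f'|\le2<3b_q$ and $\sum_{j:\,b_j\le|c_a|}b_j\le2|c_a|$, we obtain
$$\|f-f'\|_{L_2(\sigma)}^2\le9b_1^2+\sum_{j=1}^q36b_j^2\,\sigma(|f-f'|>3b_j)\le108\eta+72\sum_ac_a^2\Delta_a .$$
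If $f\ne f'$, the left side exceeds $180\eta$, so $\sum_ac_a^2\Delta_a>\eta$.

This sum is the $L_1$ distance between $K$ and $K'$ under the measure $\sum_a c_a^2(\text{point mass at }v_a)\otimes\sigma$, whose mass is at most one by (2). By (F1), at most $(60/\eta)^d$ members of $S$ share a transcript. Thus $|S|\le2\cdot2^{10/\eta}(60/\eta)^d$. ∎

Proposition 3 yields the following bound on the loss class. The proof is in Appendix B.

**Proposition 4.** *Let $d_{\mathcal K}\le d$ and $\varphi(u)=\min\{1,(1-u/\delta)_+\}$. The class $\{(x,y)\mapsto\varphi(yf(x)):f\in\mathcal F_k\}$ has complexity at most $C\Gamma^+$.*

We can now state the upper bound.

**Theorem 5.** *Let $d_{\mathcal K}\le d$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*
$$\sup_{f\in\mathcal F_k}\mathcal E_\delta(f)\le C\sqrt{\frac{\bar\tau\,\Gamma^+}{n}}+5\sqrt{\frac{\bar\tau\log(1/\alpha)}n}+\frac4n\sum_Pt_P .$$
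*The bound holds in expectation without the second term. The third term can be omitted for stationary chains.*

The bound has no $\log n$ factor, such as the one that blocking introduces in [8]. Also, $\bar\tau$ is at most $(\sum_P\sqrt{\mu_Pt_P})^2$, the type of aggregate used in [20], and can be smaller by a factor $|\mathcal P|$.

*Proof of Theorem 5.* We have $\mathbf 1\{u\le0\}\le\varphi(u)\le\mathbf 1\{u<\delta\}$. So the left side is at most the supremum in Lemma 2 for the class of Proposition 4. Bound its stationary mean by these two results, and apply both parts of Lemma 1. ∎

For the lower bound, we first show that about $L^d$ arbitrary classifiers fit into a family of pseudo-dimension $d$, at the price of a factor of order $\sqrt L$ in the margin.

**Lemma 6.** *Let $d\ge6$ and $L\ge2$ be integers. Let $h_1,\dots,h_M:\mathcal X_0\to\{\pm1\}$, where $M$ and $|\mathcal X_0|$ are at most $L^{d-5}$. There are kernels $K_1,\dots,K_M$ with unit diagonal, forming a family of pseudo-dimension at most $d$, such that $h_a/\sqrt{2L}\in\mathcal H_{K_a}$ for all $a$.*

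*Proof.* Choose colours $\chi_a(x)\in[L]$ independently and uniformly, and set
$$K_a(x,x')=\mathbf 1\{\chi_a(x)=\chi_a(x'),\ h_a(x)=h_a(x')\}.$$
This is the kernel of a partition into at most $2L$ cells, with the cell indicators as features. Since $h_a$ is constant on cells, $h_a/\sqrt{2L}\in\mathcal H_{K_a}$.

View a shattered set of $t=d+1$ pairs as the edges of a graph. It has no loops or repeated edges. It has no cycle either, because an equivalence relation cannot contain exactly all but one edge of a cycle. So it is a forest.

Fix a forest with $t$ edges. Under a random colouring, its edges are monochromatic independently, each with probability $1/L$. Consider the $\binom t2$ patterns with exactly two zeros. A given $K_a$ realises a given one with probability at most $L^{-(d-1)}$. Different patterns need different kernels, and these are independent. Hence the forest is shattered with probability at most
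$$\big(ML^{-(d-1)}\big)^{\binom t2}\le L^{-4\binom t2}=L^{-2td}.$$
There are at most $|\mathcal X_0|^{2t}\le L^{2t(d-5)}$ forests. With positive probability, none is shattered. ∎

The next lemma combines a Kashin-type embedding [13] with (F5).

**Lemma 7.** *There is an absolute integer $C_0$ with the following property. For each $r\ge1$ there is $U\in\{\pm1\}^{r\times m}$ with $r\le m\le C_0r$ such that every $y\in\{\pm1\}^r$ has a $z\in\{\pm1\}^m$ satisfying*
$$y_i(Uz)_i\ge m/(4\sqrt r)\qquad\text{for all }i.$$
*For $r=1$ we can take $m=1$.*

*Proof.* The last claim is trivial. Otherwise, let $m=C_0r$ with $C_0\ge\max(700,4C_S)$, and let the columns $U_a$ be independent and uniform.

For a unit vector $v$, we have $\mathbb E\langle U_a,v\rangle^4\le3$, so Hölder's inequality gives $\mathbb E|\langle U_a,v\rangle|\ge1/\sqrt3$. By symmetrization and (F2),
$$\mathbb E\sup_{\|v\|_2=1}\big(\mathbb E\|U^Tv\|_1-\|U^Tv\|_1\big)\le2\sqrt{mr}.$$
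Hence some $U$ satisfies $\|U^Tv\|_1\ge m/2$ for all unit $v$. This is the support function of $U[-1,1]^m$, so that set contains $my/(2\sqrt r)$. Rounding by (F5) changes each coordinate by at most $C_S\sqrt r\le m/(4\sqrt r)$. ∎

Say that a set of points is *$\delta$-shattered* if every labelling $y$ has an $f\in\mathcal F_k$ with $y(x)f(x)\ge\delta$ on the whole set.

**Proposition 8.** *For all $d,k,s$, there is a finite family $\mathcal K$ with unit diagonal and $d_{\mathcal K}\le d$ for which at least $c\Gamma$ points are $\delta$-shattered.*

*Proof.* The identity kernel $\delta$-shatters $\lfloor s\rfloor$ points. The kernels $yy^T$, $y\in\{\pm1\}^d$, $\delta$-shatter $d$ points, and there are at most $2^d$ of them.

Put $A=640^2$. Since $\Gamma\le s+ds_*$, one of these two examples suffices if $d<10$, if $\beta\ge d$, or if $s_*\le A$. So assume $d\ge10$, $\beta<d$ and $s_*>A$. Then
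$$s^{1/(d-5)}\le\beta\, d^{5/(d-5)}\le10\beta .$$

Let $k'=\min(k,s_*/A)$ and $r=\max(1,\lfloor k'/C_0\rfloor)$. Take $U$ from Lemma 7, so that $r\le m\le k'$. Put
$$L=\lfloor s/(32k')\rfloor,\qquad b=\lfloor\log_2(L^{d-5}/s)\rfloor .$$
Then $L/s^{1/(d-5)}\ge s_*/(640k')\ge\sqrt{s_*/k'}$, and therefore $b\ge cd\log(s_*/k')$.

On $\mathcal X_0=[r]\times[b]$, define
$$h_{a,g}(i,v)=U_{ia}\,g_v,\qquad a\in[m],\ g\in\{\pm1\}^b .$$
Since $|\mathcal X_0|\le m2^b\le s2^b\le L^{d-5}$, Lemma 6 applies to these functions.

Given labels $y(i,v)$, let $z^v$ be the vector from Lemma 7 for $y(\cdot,v)$, and put $g^a=(z^v_a)_{v\in[b]}$. The function $f=\frac1m\sum_ah_{a,g^a}/\sqrt{2L}$ belongs to $\mathcal F_k$, and
$$y(i,v)f(i,v)=\frac{y(i,v)(Uz^v)_i}{m\sqrt{2L}}\ge\frac1{\sqrt{32rL}}\ge\delta .$$
Thus $rb\ge cdk'\log(s_*/k')$ points are $\delta$-shattered. For either value of $k'$, this is at least $c\,dk\log(1+s_*/k)$. Take the better of this family and the identity kernel. ∎

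Proposition 8 gives a lower bound that applies to every learning rule. Its proof is in Appendix C.

**Theorem 9.** *For all $d,k,s$, there are a finite set $\mathcal X$ and a finite family $\mathcal K$ with $d_{\mathcal K}\le d$ such that the following holds. Let the integers $n_P\ge t_P\ge1$ satisfy $n\bar\tau\ge\Gamma\max_Pt_P^2$.*

1. *For every learning rule $\hat f$ with values in $\mathcal F_k$, some pool of stationary reversible chains with these parameters satisfies*
$$\mathbb ER(\hat f)-\inf_{f\in\mathcal F_k}R_\delta(f)\ge c\sqrt{\bar\tau\Gamma/n}.$$
2. *For some such pool, $\sup_{f\in\mathcal F_k}\mathcal E_\delta(f)\ge c\sqrt{\bar\tau\Gamma/n}$, both in expectation and with probability at least $1-e^{-c\Gamma}$.*

*In these pools the label is a function of the input, so the hidden Markov assumption of [20] holds. A single chain with $t_P=1$ is i.i.d.*

When all $t_P$ are equal, the condition on $n$ says only that $\bar\tau\Gamma/n\le1$.

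**Remark 10.** Take one chain with $t_P=t$, and let $d=k=1$, $s=t$ and $n=2t^2$. By Theorem 9, the estimation error stays above a positive constant with probability tending to one as $t\to\infty$. The bound stated in [20, Theorem 12] is $O(\sqrt{\log t/t})$ here, so it does not hold as written. Its proof uses a symmetrization identity for arbitrary processes [20, Lemma 18]. That identity fails for a process that is constant in time, where its two sides have orders $\sqrt n$ and $n$.

Finally, we spell out the main regimes.

**Corollary 11.** *Under the conditions of Theorem 9, write the worst value of $\mathbb E\sup_{f\in\mathcal F_k}\mathcal E_\delta(f)$, over families with $d_{\mathcal K}\le d$ and stationary pools, as $\sqrt{\bar\tau D^*/n}$. Then $c\Gamma\le D^*\le C\Gamma^+$. In particular:*

1. *If $k\le2^d$, then $D^*\asymp s+dk\log(1+s/k)$.*
2. *If $k=\infty$, then $D^*\asymp ds$ for $s\le2^d$, and $D^*\asymp s$ for $s\ge d^{2d}$.*
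3. *If $k=\infty$ and $s=d^{\theta d}$ with $\theta>0$ fixed, then $D^*=s\,d^{\max(1-\theta,0)+o(1)}$ as $d\to\infty$.*

*Proof.* The two bounds are Theorems 5 and 9. For bounded $d$, all the quantities are of order $s$. For large $d$, we have $\Gamma^+=\Gamma$ in parts 1 and 2. Part 1 then follows from $\frac12(s/k)^{1-1/d}\le s_*/k\le s/k$. Parts 2 and 3 follow from $\Gamma=s(1+d/\beta)$. ∎

We do not know whether the extra term in $\Gamma^+$ is necessary.

## Appendix A: Proofs of Lemmas 1 and 2

We first derive a standard minorization. Fix a chain $P$ and write $t=t_P$. Let $p(z,\cdot)$ be the minimum of $1$ and the density, with respect to $\pi_P$, of the absolutely continuous part of $P^t(z,\cdot)$. Then $\int p(z,z')\pi_P(dz')\ge3/4$.

Put $q(z'')=\int p(z',z'')\pi_P(dz')$. Since $ab\ge a+b-1$ on $[0,1]^2$,
$$P^{2t}(z,dz'')\ge(q(z'')-1/4)_+\,\pi_P(dz'').$$
The right side has mass at least $1/2$. Hence, with $\ell_P=2t_P$,
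$$P^{\ell_P}(z,\cdot)=\tfrac12\nu_P+\tfrac12S_P(z,\cdot)\tag{3}$$
for a probability measure $\nu_P$ and a Markov kernel $S_P$.

*Proof of Lemma 1.* By (3), two copies of chain $P$ can be coupled so that they merge with probability at least $1/2$ every $\ell_P$ steps. Their expected number of disagreements is at most $4t_P$. This proves the second claim.

Now reveal the chains one after another, in blocks of length $t_P$ (the last may be shorter). By the same coupling, each increment of the Doob martingale of $F$ has conditional range at most $5t_P/n$. If $n_P\ge t_P$, chain $P$ has at most $2n_P/t_P$ blocks. Otherwise it has one block, of range at most $n_P/n$. The squared ranges therefore sum to at most $50\bar\tau/n$, and the Azuma–Hoeffding inequality applies. ∎

*Proof of Lemma 2.* Let $I_P$ be the set of indices in $[n_P]$ that lie in a uniformly random residue class modulo $\ell_P$. Write $Z_{P,i}$ for the samples of chain $P$. By Jensen's inequality, $n$ times the expectation in the lemma is at most
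$$\mathbb E\sup_g\sum_P\ell_P\sum_{i\in I_P}\big(\pi_Pg-g(Z_{P,i})\big).\tag{4}$$

Condition on the residues. Each retained subsequence is a stationary chain $(W_{P,j})_j$ with kernel (3). Following the splitting construction [2], realise it for $j\in\mathbb Z$ from i.i.d. innovations. At each step, a fair coin decides between a fresh draw from $\nu_P$ and a step of $S_P$. Let $A_{P,j}$ be the time since the last fresh draw, so $\mathbb P(A_{P,j}=a)=2^{-a-1}$. Decompose
$$g(W_{P,j})=\sum_{a\ge0}\mathbf 1\{A_{P,j}=a\}\,g(W_{P,j}).$$

The $a$-th term depends only on the innovations at times $j-a,\dots,j$. For fixed $a$, these terms are thus independent as $P$ varies and $j$ runs through one residue class modulo $a+1$. Apply ordinary symmetrization to each class, and then (1) with weights $\ell_P\mathbf 1\{A_{P,j}=a\}$. By Jensen and Cauchy–Schwarz, the centred terms with index $a$ contribute at most
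$$2\Big(D\,(a+1)\,2^{-a-1}\sum_P\ell_P^2|I_P|\Big)^{1/2}.$$
Sum over $a$ and use $\mathbb E\sum_P\ell_P^2|I_P|=2n\bar\tau$. This bounds (4) by $C\sqrt{Dn\bar\tau}$. ∎

## Appendix B: Proof of Proposition 4

Fix points $(x_i,y_i)$ and weights $w_i>0$ with $\sum_iw_i^2=1$. Let $\sigma$ put mass $w_i^2$ at $x_i$, let $\|\cdot\|$ be the $L_2(\sigma)$ norm, and put $\xi(f)=\sum_i\varepsilon_iw_if(x_i)$. We first localize the chaos bound of [21].

**Lemma 12.** *For $0<\rho\le1$,*
$$\mathbb E\sup\{\xi(h-h'):h,h'\in\mathcal H_{\mathcal K},\ \|h-h'\|^2\le\rho\}\le C\sqrt{1+d\rho\log(e/\rho)}.$$

*Proof.* Let $G_K=(w_iw_jK(x_i,x_j))_{ij}$. Take $h\in\mathcal H_K$ and $h'\in\mathcal H_{K'}$ with $\|h-h'\|^2\le\rho$, and put $S=2(G_K+G_{K'})$. For every vector $a$,
$$\xi(h-h')\le\sqrt{a^TSa}+\sqrt\rho\,\|\varepsilon-a\|_2 .$$
Choosing $a=\rho(S+\rho I)^{-1}\varepsilon$ gives
$$\xi(h-h')\le\sqrt{2\varepsilon^TM_S\varepsilon},\qquad M_S=\rho S(S+\rho I)^{-1}.$$
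Here $\operatorname{tr}M_S\le4$, $\|M_S\|_{\rm op}\le\rho$ and $\|M_S\|_F^2\le4\rho$.

The identity $M_S-M_{S'}=\rho^2(S'+\rho I)^{-1}(S-S')(S+\rho I)^{-1}$ gives $\|M_S-M_{S'}\|_F\le\|S-S'\|_F$. Also, $\|G_K-G_{K'}\|_F^2\le2\|K-K'\|_{L_1(\sigma\otimes\sigma)}$. By (F1), for $\zeta\le1$ the matrices $M_S$ have a Frobenius $\zeta$-net of log-size at most $Cd\log(e/\zeta)$.

Chain the process $\varepsilon^TM_S\varepsilon-\operatorname{tr}M_S$ along the nets with $\zeta=2^{-i}\rho$, $i\ge0$. Put $H=d\log(e/\rho)$. By (F4), the first net contributes at most $C(\sqrt{\rho H}+\rho H)$, and the $i$-th increments contribute at most $C2^{-i}(i+1)\rho H$. Hence $\mathbb E\sup_S\varepsilon^TM_S\varepsilon\le C(1+\rho H)$. Jensen's inequality completes the proof. ∎

We now prove Proposition 4. We partition $\mathcal F_k$ and apply contraction inside each part. The multiscale decomposition is in the spirit of entropy bounds for convex hulls [3].

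**Step 1: decomposition.** Fix $\rho_0\in(0,1]$ and an integer $J\ge0$. For $0\le j\le J$, put $\rho_j=4^{-j}\rho_0$ and $\ell_j=s\rho_j$. By Proposition 3, $\mathcal H_{\mathcal K}$ contains a $\sqrt{\rho_j}$-net $\mathcal N_j$ of size
$$N_j\le(C_1/\rho_j)^de^{C_1/\rho_j}.$$
If $\rho_0=1$, take $\mathcal N_0=\{0\}$. Put $H_j=\log(e+N_j/\ell_j)$.

For $j\ge1$ and $p\in\mathcal N_j$, choose a nearest parent in $\mathcal N_{j-1}$. Let $u_{j,p}$ be $p$ minus its parent, so $\|u_{j,p}\|\le2\sqrt{\rho_j}$. Given $f\in\mathcal F_k$, move each of its components to $\mathcal N_J$ and follow the parents. This gives
$$f=\sum_{p\in\mathcal N_0}\lambda^0_p\,p+\sum_{j=1}^J\sum_{p\in\mathcal N_j}\lambda^j_p\,u_{j,p}+f_{\rm res}.$$
Each $\lambda^j$ is a probability vector, and $\lambda^0$ has at most $k_0=\min(k,N_0)$ nonzero entries. The term $f_{\rm res}$ is a convex combination of the differences in Lemma 12 with $\rho=\rho_J$.

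**Step 2: partition.** Group the functions $f$ by the integer vectors $\lceil k_0\lambda^0\rceil$ and $\lfloor\ell_j\lambda^j\rfloor$, $j\in[J]$. Their entries sum to at most $2k_0$ and $\ell_j$, respectively. At most $(e(1+N/\ell))^\ell$ nonnegative integer vectors of length $N$ have sum at most $\ell$. So the logarithm of the number of groups is at most
$$C\Big(E_0+\sum_{j=1}^Js\rho_jH_j\Big),\qquad E_0=k_0\log(e+N_0/k_0).$$

Within a group, the rounded coefficients define a fixed function, on which $\xi$ has mean zero. At level $0$, the rounding errors are at most $1/k_0$ and are supported on a fixed set of at most $k_0$ elements. They contribute at most $1$ to $\mathbb E\sup\xi(f)$.

At level $j\ge1$, the errors satisfy $0\le\theta_p\le1/\ell_j$ and $\sum_p\theta_p\le1$. Hence, for $a\ge0$,
$$\sum_p\theta_p\,\xi(u_{j,p})\le a+\frac1{\ell_j}\sum_p(\xi(u_{j,p})-a)_+ .$$
Hoeffding's inequality gives $\mathbb E(\xi(u_{j,p})-a)_+\le4\sqrt{\rho_j}\,e^{-a^2/(8\rho_j)}$. With $a=\sqrt{8\rho_jH_j}$, level $j$ contributes at most $C\sqrt{\rho_jH_j}$.

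The function $\varphi$ is $\sqrt s$-Lipschitz. Apply (F2) in each group, Lemma 12 to $f_{\rm res}$, and (F3) across groups. The left side $V$ of (1) then satisfies
$$V\le C\Big(\sqrt s+\sqrt{E_0}+\sum_{j=1}^J\sqrt{s\rho_jH_j}+\sqrt{sd\rho_J\log(e/\rho_J)}\Big).\tag{5}$$

**Step 3: choice of $\rho_0$.** Take
$$\rho_0=\min\{1,\ k/s,\ eC_1/\min(\beta,d)\}.$$
Then $\ell_0\le k$ and $d\ell_0\le C(d\min(k,s_*)+s)\le C\Gamma$. Therefore
$$sd\rho_0\log\Big(e+\frac1{\beta\rho_0}\Big)\le d\ell_0+d\ell_0\log(1+s_*/\ell_0)\le C\Gamma.\tag{6}$$
Since $s=\beta^d$, we have $\log(N_j/\ell_j)\le d\log(C_1/(\beta\rho_j))+(C_1+1)/\rho_j$. Together with (6), this gives
$$s\rho_jH_j\le C(j+1)4^{-j}\Gamma+Cs\qquad(j\ge0).$$

Moreover, $E_0\le C\Gamma$ for each of the three possible values of $\rho_0$:

- If $\rho_0=1$, then $N_0=1$.
- If $\rho_0=k/s$, then $k_0\le\ell_0$, so $E_0\le s\rho_0H_0$.
- Otherwise $N_0\le(\beta/e)^de^{d/e}\le s$, so $E_0\le CN_0\le Cs$.

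Thus (5) becomes
$$V^2\le C\big(\Gamma+J^2s+sd\rho_J\log(e/\rho_J)\big).\tag{7}$$

**Step 4: choice of $J$.** We have $\rho\log(e/\rho)\le2\rho\log(ed)$ for $d^{-2}\le\rho\le1$, and $\rho\log(e/\rho)\le2/d$ for $\rho\le d^{-2}$. So with $J=\lceil\log_4\log(ed)\rceil$, (6) and (7) give
$$V^2\le C\big(\Gamma+s(\log\log16d)^2\big).\tag{8}$$

It remains to remove the last term outside the window. That term is $O(s)$ for bounded $d$, so assume that $d$ is large.

- Suppose $k\le s/d^2$. Then $\rho_0\le d^{-2}$, and (7) with $J=0$ gives $V^2\le C\Gamma$.
- Suppose $s\le d^{d/2}$ and $\rho_0\ge d^{-3/4}$. Then (6) gives $sd^{1/4}\le C\Gamma$, which absorbs the last term of (8).
- Suppose $s\le d^{d/2}$ and $\rho_0<d^{-3/4}$. Then $1/(\beta\rho_0)\ge\rho_0^{-1/3}$. So (6) bounds the last term of (7) with $J=0$ by $C\Gamma$.
- Suppose $s\ge d^{2d}$. Use (5) with $J=0$ and $\rho_0=2C_1/(d\log d)$ instead. Then $N_0\le(\frac12d\log d)^dd^{d/2}\le s$ and $d\rho_0\log(e/\rho_0)\le C$. Hence $V^2\le Cs$. ∎

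## Appendix C: Proof of Theorem 9

We use Assouad's method [6] with lazy chains. Similar chains appear in the lower bound of [8] for a fixed classifier.

By Proposition 8, there is a $\delta$-shattered set $\mathcal X_0$ of size $N$ with $c\Gamma\le N\le\Gamma$. Let $\mathcal X=\mathcal X_0\times\{\pm1\}$. The kernels ignore the second coordinate, which does not increase the pseudo-dimension. The label equals the second coordinate.

For $\omega\in\{\pm1\}^{\mathcal X_0}$, define
$$\pi_P^\omega(x,y)=\frac{1+\gamma_P\,\omega_xy}{2N},\qquad \gamma_P=\frac{t_P}5\sqrt{\frac N{n\bar\tau}}\le\frac15 .$$
Chain $P$ starts from $\pi^\omega_P$. At each step, it draws afresh from $\pi_P^\omega$ with probability $\min(1,2/t_P)$ and otherwise stays put. It is reversible, and its distance from stationarity after $t_P$ steps is at most $e^{-2}<1/4$. Its expected number of draws, including the first, is at most $3n_P/t_P$.

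Suppose $\omega$ and $\omega'$ differ at one point. One draw of chain $P$ has Kullback–Leibler divergence
$$\frac{\gamma_P}N\log\frac{1+\gamma_P}{1-\gamma_P}\le\frac{4\gamma_P^2}N .$$
The law of the draw times does not depend on $\omega$, and revealing them can only increase the divergence. So the divergence between the two datasets is at most
$$\sum_P\frac{3n_P}{t_P}\cdot\frac{4\gamma_P^2}N=\frac{12}{25}.$$
By Pinsker's inequality [7], their total variation distance is at most $1/2$. Averaging over uniform $\omega$, we get $\mathbb P(\omega_x\hat f(x)\le0)\ge1/4$ for each $x$.

Put $\bar\gamma=\sum_P\mu_P\gamma_P=\frac15\sqrt{N\bar\tau/n}$. Every $f\in\mathcal F_k$ satisfies
$$R(f)\ge\frac{1-\bar\gamma}2+\frac{\bar\gamma}N\,\#\{x:\omega_xf(x)\le0\}.$$
By shattering, some $f_\omega\in\mathcal F_k$ has $R_\delta(f_\omega)=(1-\bar\gamma)/2$. Hence, for some $\omega$,
$$\mathbb ER(\hat f)-R_\delta(f_\omega)\ge\bar\gamma/4 .$$
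This proves part 1.

For part 2, apply this to a minimizer $\hat f$ of $\hat R_\delta$. By stationarity, $\mathbb E\hat R_\delta(\hat f)\le R_\delta(f_\omega)$. Therefore $\mathbb E\sup_f\mathcal E_\delta(f)\ge\bar\gamma/4$. Lemma 1, applied to $-\sup_f\mathcal E_\delta(f)$ with $u=\bar\gamma/8$, gives the probability bound. ∎
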